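# A converse theorem for monotone parametrizations under standard persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyukin, Prokhorov and van Leeuwen used standard persistent excitation to identify models that are monotone in a linear functional of the parameters. They asked whether more general nonlinearities require more excitation. We study this question for continuous scalar models with $d$ parameters and nonvanishing analytic regressors with $d$ linearly independent components. Suppose that the directions of the regressor form a set of dimension at least two. Then all persistently exciting signals, switching signals included, determine the parameters if and only if the model is monotone after a global continuous change of parameters. For an explicit family of size-$\varepsilon$ perturbations of a linear model, the excitation level that guarantees identifiability has exact order $\varepsilon^2$. If the directions form a curve, the converse fails on suitable subdomains. There we construct models that are monotone in no coordinates, and an estimator that converges exponentially at every level of excitation.

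**Keywords:** nonlinear parametrization, persistent excitation, identifiability, monotone functions, converse theorems, lower bounds

## 1 Introduction

The parameters of a linear model $\alpha(x)^T\theta$ can be recovered whenever the regressor $\alpha(x(t))$ is persistently exciting. This condition involves one $d\times d$ matrix and does not depend on the unknown parameters. The conditions available for general nonlinear models, such as that of Cao, Annaswamy and Kojic [3], are much harder to verify.

Tyukin, Prokhorov and van Leeuwen [15], [16] found a nonlinear class for which the linear test remains valid. It consists of models that are monotone in $\alpha(x)^T\theta$, subject to growth and realizability conditions. After Corollary 1 of [15] they leave open whether enlarging the class makes additional excitation necessary.

Later work has produced further sufficient conditions. Monotonicity is used in immersion and invariance designs [9] and in dynamic regressor extension and mixing [1]. For factorized models, it is imposed after a change of parameters in [11] and replaced by an algebraic inversion property in [7]. These two papers relax persistence in time, but they excite an enlarged regressor. Identifiability of the nonlinear regressions arising in observer design is studied in [17]. Sontag [13], [14] bounds the number of generic experiments needed for analytic models. To our knowledge, the models for which the $d\times d$ test suffices have not been characterized.

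We show that the answer depends on the dimension $\rho$ of the set of regressor directions. If $\rho\ge2$ and switching signals are allowed, monotonicity in suitable coordinates is necessary, whatever estimator is used. Here the regressor is analytic, but the model need only be continuous. If $\rho=1$, there are counterexamples on suitable subdomains, for every $d\ge2$.

Our arguments have relatives outside control theory. Mairhuber's theorem [10] shows that interpolation in several variables differs from interpolation in one. We construct coordinates by closing triangles, an idea that goes back to Desargues. Debreu [4] uses closure conditions to obtain additive representations. The closest representation theorem we know is that of Gilboa and Schmeidler [6], whose axioms make each pairwise comparison linear on a full orthant. We assume only uniqueness of interpolation, and our regressor directions may fill just a curved surface in a space of high dimension. Veronese webs [5] and integrable families of one-forms [12] are infinitesimal analogues of the exceptional role of curves.

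Section 2 states the problem and Section 3 the results. Section 4 gives two examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

Consider the plant
$$\dot\psi=f(x(t),\theta)+u+\nu(t),\qquad \theta\in\Theta\subset\mathbb R^d. \tag{1}$$
The scalar $\psi$ and the vector $x(t)\in X\subset\mathbb R^n$ are measured, and $u$ is the control. The disturbance $\nu$ is zero unless stated otherwise. The feedback $u=-f(x,\hat\theta)-\varphi(\psi)$ turns (1) into the error model of [15]. Disturbances $\nu\in L_2$ are considered in [16].

A *signal* is a piecewise continuous function $x(t)$, $t\ge0$, with values in a compact subset of $X$. We treat it as exogenous. An *estimator* is any rule that produces $u(t)$ and $\hat\theta(t)$ from the signal and the past of $\psi$.

**Assumption 1.** The sets $X$ and $\Theta$ are nonempty, open and connected, and $f:X\times\Theta\to\mathbb R$ is continuous. The regressor $\alpha:X\to\mathbb R^d$ is real analytic and nowhere zero, and its components are linearly independent functions.

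A signal is *persistently exciting* (PE) if there are $L,\delta>0$ such that
$$\int_t^{t+L}\alpha(x(\tau))\alpha(x(\tau))^T\,d\tau\ge\delta I\qquad\text{for all }t\ge0. \tag{2}$$
We call $\delta/L$ a *level* of excitation of the signal.

**Definition 1.** The model $f$ is *monotonizable with regressor $\alpha$* if there is a homeomorphism $h$ of $\Theta$ onto an open subset of $\mathbb R^d$ such that, for all $x,\theta,\theta'$,
$$\operatorname{sign}\big(f(x,\theta)-f(x,\theta')\big)=\operatorname{sign}\big(\alpha(x)^T(h(\theta)-h(\theta'))\big). \tag{3}$$

Equivalently, $f(x,\theta)=\sigma_x(\alpha(x)^Th(\theta))$ with every $\sigma_x$ strictly increasing. For $h(\theta)=\theta$, this is the qualitative content of Assumptions 2 and 4 of [15], without their growth constants.

Let $T(x)$ be the span of $\alpha(x)$ and its first partial derivatives, and put
$$\rho(\alpha)=\max_{x\in X}\dim T(x)-1 .$$
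This is the dimension of the set of directions of $\alpha$. For example, $\rho=n$ for $\alpha(x)=(1,x)$ with $x\in\mathbb R^n$. For $\alpha(x)=(1,x,\dots,x^{d-1})$ with scalar $x$ and $d\ge2$, we have $\rho=1$.

Our question is whether condition (2) can guarantee identification of a model that is not monotonizable.

## 3 Main Results

**Theorem 1 (Necessity of Monotonicity).** *Let Assumption 1 hold and let $\rho(\alpha)\ge2$. The following properties are equivalent.*

*P1) For every PE signal and all $\theta\ne\theta'$, the functions $f(x(t),\theta)$ and $f(x(t),\theta')$ differ on a set of positive measure.*

*P2) For every PE signal of class $C^\infty$ there is an estimator such that $\hat\theta(t)\to\theta$ for all $\theta\in\Theta$ and all $\nu\in L_2$.*

*P3) The map $\theta\mapsto(f(x_1,\theta),\dots,f(x_d,\theta))$ is injective whenever $\alpha(x_1),\dots,\alpha(x_d)$ are linearly independent.*

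*P4) The model $f$ is monotonizable with regressor $\alpha$.*

*When they hold, $h$ is unique up to a translation and a positive factor.*

The main implication is from P3 to P4. It is global, and it needs neither differentiability of $f$ nor convexity or simple connectedness of $\Theta$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that P4 fails. Then there are $\theta\ne\theta'$ and a periodic, piecewise constant PE signal for which every estimator has an error with upper limit at least $\|\theta-\theta'\|/2$ at one of these two parameters. The period can be made arbitrarily small at a fixed level of excitation.*

Thus high frequency alone does not enlarge the class. This is consistent with Corollary 1 of [15], which also steers the state into a region where monotonicity holds.

Fast transitions matter in Theorem 1. Property P1 allows jumps, and P2 puts no bound on $\dot x$. Property P1 cannot be restricted to continuous signals. To see this, take $x=(\xi,\zeta)$, $\alpha=(1,\xi,\zeta)$ and $f=\theta_1+\theta_2\xi+\theta_3\xi^2$. Then P3 fails, yet every continuous PE signal sweeps an interval of values of $\xi$ and so determines $\theta$.

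We next construct models just outside the monotone class. Let $d\ge2$, and let $r$ be an analytic function on $X$ that is not a linear combination of the components of $\alpha$. Choose points $x_0,\dots,x_d$ such that the vectors $(\alpha(x_i),r(x_i))$ are independent and any $d$ of the $\alpha(x_i)$ are independent. Generic points have both properties.

After subtracting a linear combination of the components of $\alpha$ from $r$, we may assume that $r(x_1)=\dots=r(x_d)=0$. Then $r(x_0)\ne0$. Write $\alpha(x_0)=\sum_{i=1}^d a_i\alpha(x_i)$. Every $a_i$ is nonzero, so the functions $s_i=a_i\alpha(x_i)^T\theta$ are linear coordinates on $\Theta=\mathbb R^d$. For $\varepsilon>0$ define
$$f_\varepsilon(x,\theta)=\alpha(x)^T\theta+\varepsilon\,r(x)g(\theta),\qquad g(\theta)=\sin s_1\,(1-\cos s_2). \tag{4}$$
Let $G$ be a Lipschitz constant of $g$.

**Proposition 1.** *The model (4) is not monotonizable with any regressor taking values in $\mathbb R^d$. This remains true if $x$ is restricted to $\{x_0,\dots,x_d\}$ and $\theta$ to a neighborhood of $0$.*

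The model is linear in the $d+1$ quantities $(\theta,g(\theta))$, so excitation of $(\alpha,r)$ would suffice. The next theorem determines how much excitation of $\alpha$ alone is required.

Fix a compact set $K\subset X$. Let $\Lambda(\varepsilon)$ be the supremum of the levels of PE signals in $K$ along which two distinct parameters give the same values of $f_\varepsilon$ almost everywhere.

**Theorem 2 (Sharp Excitation Threshold).** *Let Assumption 1 hold, let $\rho(\alpha)\ge2$, and let $K$ have nonempty interior. There is $c_0>0$ such that, for all sufficiently small $\varepsilon>0$, the model (4) satisfies*
$$c_0\,\varepsilon^2\le\Lambda(\varepsilon)\le\big(G\max_K|r|\big)^2\varepsilon^2 .$$

For $\rho=1$ the threshold can vanish, because the following condition can then be met.

**Assumption 2 (Bounded Interpolation).** There is a constant $B$ with the following property. If $z_1,\dots,z_d\in K$ and the $\alpha(z_i)$ are independent, then the solution $v$ of the equations $\alpha(z_i)^Tv=r(z_i)$ satisfies $\|v\|\le B$.

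Consider the following algorithm, with a gain $\gamma>0$ and with $M,m,Y$ initially zero:
$$\begin{aligned}
&\dot M=-M+\alpha\alpha^T,\qquad \dot m=-m+\alpha r,\qquad \dot Y=-Y+\alpha(\dot\psi-u),\\
&\dot{\hat\theta}=\gamma\operatorname{adj}(M)\big(Y-M\hat\theta-\varepsilon\,m\,g(\hat\theta)\big),\qquad u=-f_\varepsilon(x,\hat\theta)-\psi .
\end{aligned} \tag{5}$$
The filters are Kreisselmeier's [8], and multiplication by the adjugate is the mixing step of [1], [11]. If $x(t)$ is $C^1$ with known derivative, then $\dot\psi$ need not be measured. In that case $Y=\alpha\psi-w$, where $\dot w=-w+(\alpha+\dot\alpha)\psi+\alpha u$ and $w(0)=\alpha(x(0))\psi(0)$.

**Theorem 3 (Convergence Beyond the Monotone Class).** *Let Assumptions 1 and 2 hold for the model (4), and let $\varepsilon BG\le1/2$. For every signal in $K$ and all $\theta,\hat\theta(0)\in\mathbb R^d$, algorithm (5) has the following properties.*

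*P5) The error $\|\hat\theta(t)-\theta\|$ is non-increasing.*

*P6) If (2) holds, then $\psi\to0$ exponentially and, for $t\ge L$,*
$$\|\hat\theta(t)-\theta\|\le\|\hat\theta(0)-\theta\|\exp\Big(-\frac\gamma2(\delta e^{-L})^d(t-L)\Big).$$

*Moreover, let $\alpha$ be any regressor satisfying Assumption 1 with $\rho(\alpha)=1$. Then every nonempty open subset of $X$ contains a closed ball $K$, on a neighborhood of which (4) can be constructed so that $x_0,\dots,x_d\in K$ and Assumption 2 holds.*

The bound on $\varepsilon$ does not depend on $\delta$ or $L$. One fixed non-monotonizable model is therefore identified at every level of excitation. In particular, the hypothesis $\rho\ge2$ in Theorem 1 cannot be weakened to $\rho\ge1$.

## 4 Examples

*Example 1. One model on a parabola and in the plane.* Let $x=(\xi,\zeta)$, $\alpha=(1,\xi,\zeta)$ and $r=\xi(\zeta-1)$. Taking $x_0,\dots,x_3$ to be $(2,4)$, $(1,1)$, $(-1,1)$, $(0,0)$ gives
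$$f_\varepsilon=\theta_1+\theta_2\xi+\theta_3\zeta+\varepsilon\,\xi(\zeta-1)\sin\big(3(\theta_1+\theta_2+\theta_3)\big)\big(1-\cos(\theta_1-\theta_2+\theta_3)\big).$$
We may take $G=7\sqrt3$.

First let $K$ be the arc $\zeta=\xi^2$, $|\xi|\le2$, which contains the four points. The interpolant of $r$ at nodes $\xi_1,\xi_2,\xi_3$ is $\xi^3-\xi-\prod_i(\xi-\xi_i)$. Its coefficients are at most $8$, $13$ and $6$ in absolute value. Hence Assumption 2 holds with $B=\sqrt{269}$, and $BG<200$. For $\varepsilon\le1/400$, algorithm (5) converges exponentially under every PE signal on the arc.

Now let $x$ move in the plane, with the same $\varepsilon$. Put $\mu=2\varepsilon/\pi$ and $\theta'=\frac\pi2(-1,-1,1)$. Then
$$f_\varepsilon(x,\theta')-f_\varepsilon(x,0)=\frac\pi2\big((\zeta-1)(1+\mu\xi)-\xi\big).$$
This difference vanishes along the smooth periodic signal
$$\xi=\sin t,\qquad \zeta=1+\frac{\sin t}{1+\mu\sin t}.$$
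The signal traces an arc of a hyperbola, which lies on no line, so it is PE. No estimator can distinguish $0$ from $\theta'$ along it.

*Example 2. Kinetics with two substrates.* For positive concentrations $\xi,\zeta$ and positive parameters, consider the ping-pong law and the double Monod law:
$$f_1=\frac{\theta_1\xi\zeta}{\xi\zeta+\theta_2\zeta+\theta_3\xi},\qquad f_2=\frac{\theta_1\xi\zeta}{(\theta_2+\xi)(\theta_3+\zeta)}.$$
The first satisfies (3) with $\alpha=(1,1/\xi,1/\zeta)$ and $h=-(1,\theta_2,\theta_3)/\theta_1$. Standard excitation therefore identifies it.

The second takes the following values.

| $\theta$ | $x=(1,1)$ | $x=(2,2)$ | $x=(3,3)$ |
|---|---|---|---|
| $(12,2,3)$ | $1$ | $12/5$ | $18/5$ |
| $(4,1,1)$ | $1$ | $16/9$ | $9/4$ |
| $(18,1,8)$ | $1$ | $12/5$ | $81/22$ |
| $(12,3,2)$ | $1$ | $12/5$ | $18/5$ |

Suppose that (3) held with a regressor taking the values $v_1,v_2,v_3\in\mathbb R^3$ at these points. Since $f_2((1,1),\cdot)$ is not constant, $v_1\ne0$. Comparing the first row with the second and third gives $v_2\notin\mathbb Rv_1$ and $v_3\notin\operatorname{span}(v_1,v_2)$. The fourth row then contradicts the injectivity of $h$. Corollary 1 thus applies to $f_2$ for every three-component regressor satisfying Assumption 1 with $\rho=2$.

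## 5 Conclusion

For analytic regressors with $d$ components and $\rho\ge2$, the question in [15] has an affirmative answer when fast transitions are allowed. Up to a change of parameters, monotone models are exactly those for which standard excitation suffices. For $\rho=1$ the answer is negative on suitable subdomains, even if one requires a monotone, exponentially decaying error.

We have not classified the models with property P1 when $\rho=1$. Nor have we characterized those identified by all PE signals of bounded speed.

## 6 Appendix

### 6.1 Preliminaries

Independence, span and rank of points of $X$ refer to their images under $\alpha$. For $c\ne0$ let $H_c=\{x:\alpha(x)^Tc=0\}$. By analyticity, $H_c$ is nowhere dense. A point of $H_c$ is a *regular zero* of $c$ if the gradient of $\alpha^Tc$ does not vanish there.

We use two standard facts.

**(A)** A regular zero of $c$ has arbitrarily small neighborhoods $U$, called *boxes*, with the following property. For all $c'$ near $c$, the set $H_{c'}\cap U$ is a graph consisting of regular zeros and depending continuously on $c'$. Its two sides $U\cap\{\pm\alpha^Tc'>0\}$ are connected, and it lies in the closure of each.

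**(B)** Let $U\subset\mathbb R^n$ be open and connected. If a relatively closed set $E\subset U$ is locally contained in submanifolds of codimension two, then $U\setminus E$ is connected and dense in $U$.

Let $\rho(\alpha)\ge2$, so that $d\ge3$. For $1\le k\le d-2$, a tuple $(x_1,\dots,x_k)$ with span $V$ is *regular* if
$$\dim V=k\qquad\text{and}\qquad \dim(V+T(x_i))\ge k+2\quad\text{for all }i.$$
The second condition says that, for each $i$, there are $c_1,c_2\in V^\perp$ such that $(\alpha^Tc_1,\alpha^Tc_2)$ is a submersion at $x_i$. Initial segments of regular tuples are regular. A regular tuple of length $d-2$ is called a *frame*.

Frames form an open dense subset of $X^{d-2}$. Indeed, for each $i$ the two conditions say that certain analytic matrices have full rank, so it suffices to meet them once. Choose $x_i$ with $\dim T(x_i)\ge3$, and a three-dimensional subspace of $T(x_i)$ containing $\alpha(x_i)$. Then choose the other $d-3$ points to complete this subspace to $\mathbb R^d$.

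Let $X^*$ be the open dense set of first entries of frames. By analyticity again, for fixed $x_1\in X^*$ the choices of $(x_2,\dots,x_k)$ that give a regular tuple are dense.

**(C)** Let a frame have span $V$, and let $W=V^\perp$, a plane. For every basis $c,c'$ of $W$, the map $(\alpha^Tc,\alpha^Tc')$ is a submersion at each $x_i$. Hence each $x_i$ is a regular zero of $c$. Arbitrarily near $x_1$ there is also a regular zero $z$ of $c$ with $\alpha(z)^Tc'\ne0$. The points $x_1,\dots,x_{d-2},z$ span $c^\perp$.

### 6.2 Local coordinates

In Sections 6.2 and 6.3 we assume $\rho(\alpha)\ge2$ and P3. For distinct $p,q\in\Theta$, put $\Delta_{pq}=f(\cdot,p)-f(\cdot,q)$ and let $Z_{pq}$ be its zero set. We say that $p$ and $q$ *agree* at the points of $Z_{pq}$.

By P3, the set $Z_{pq}$ has rank at most $d-1$. Any $c\ne0$ with $Z_{pq}\subset H_c$ is called a *normal* of $(p,q)$. In particular, $Z_{pq}$ is nowhere dense.

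**(D)** Let $x_1,\dots,x_k$ be independent, and let $N$ be a neighborhood of $p$. If each $(z_i,y_i)$ is close enough to $(x_i,f(x_i,p))$, then the equations $f(z_i,p')=y_i$ have a solution $p'\in N$. If $k<d$, they have infinitely many.

To prove (D), complete the points to $d$ independent ones. The map in P3 is an open embedding by invariance of domain, so it has degree $\pm1$ on a small ball about $p$. The degree persists under small perturbations of the points and values. If $k<d$, vary the $d-k$ additional values.

**Lemma 1.** *Let $p\ne q$ agree on a frame. There is an open set $U$ containing the frame such that the following holds for all $(p',q')$ near $(p,q)$. The normals of $(p',q')$ span a single line $\ell(p',q')=\mathbb Rc'$, which depends continuously on the pair. Moreover, $Z_{p'q'}\cap U=H_{c'}\cap U$, and this set has rank $d-1$.*

*Proof.* We first show that $\Delta=\Delta_{pq}$ takes both signs in every neighborhood of each $x_i$. Otherwise we may assume that $\Delta\ge0$ near $x_i$. Then $\Delta>0$ on a dense subset of that neighborhood.

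By (D), there are $p_j\to p$ such that $\Delta_j=\Delta_{p_jq}$ is negative at $x_i$ and zero at the other points of the frame. By the intermediate value theorem, $\Delta_j$ has zeros $z_j\to x_i$. Along a subsequence, unit normals $c_j$ of $(p_j,q)$ therefore converge to some $c\in W$.

Take a small box for $c$ at $x_i$. On each side of $H_c$ choose a point of the box where $\Delta>0$. For large $j$, these points lie on opposite sides of $H_{c_j}$, and $\Delta_j$ is positive at both. Since $\Delta_j$ has no zero on either side, it is positive on both sides. Hence $\Delta_j(x_i)\ge0$, a contradiction.

Now let $c$ be any normal of $(p,q)$, so that $c\in W$. Take boxes $U_i$ for $c$ at the points $x_i$, and let $U$ be their union. The function $\Delta$ has constant sign on each side of $H_c$ in $U_i$, and the two signs are opposite. It therefore changes sign at every point of $H_c\cap U$. By (C), there are $d-1$ independent such points.

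For $(p',q')$ near $(p,q)$, the function $\Delta_{p'q'}$ has zeros near each of these points. Its normal line $\mathbb Rc'$ is thus unique and close to $\mathbb Rc$. This function still takes both signs in each $U_i$, so it changes sign at every point of $H_{c'}\cap U$. This proves the equality of zero sets. The same persistence of zeros gives continuity of $\ell$ at $(p',q')$. ∎

A *chart* is a homeomorphism $h$ of an open set $N\subset\Theta$ onto an open ball in $\mathbb R^d$ such that, for all $x\in X$ and $\theta,\theta'\in N$,
$$f(x,\theta)=f(x,\theta')\iff\alpha(x)^T(h(\theta)-h(\theta'))=0. \tag{6}$$
In a chart, $f(x,\theta)=\sigma_x(\alpha(x)^Th(\theta))$ with a continuous, strictly monotone *profile* $\sigma_x$.

**Lemma 2.** *Let $p_0\ne p_1$ agree on a frame $(x_1,\dots,x_{d-2})$. There are charts $h_0$ at $p_0$ and $h_1$ at $p_1$ such that, for $(x,\theta,\theta')$ near $(x_1,p_0,p_1)$,*
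$$f(x,\theta)=f(x,\theta')\iff\alpha(x)^T(h_0(\theta)-h_1(\theta'))=0. \tag{7}$$
*In particular, by (D), every point of $\Theta$ has a chart.*

*Proof.* Let $S$ be the set of parameters that agree with $p_0$ on the frame. By Lemma 1, any two distinct points of $S$ determine a line $\ell\subset W$.

*Step 1: triangles.* Let $a,b,e\in S$ be distinct. If $\ell(a,b)=\ell(a,e)=\mathbb Rc$, then $b$ and $e$ agree on $H_c$ near the frame. By (C), $\ell(b,e)=\mathbb Rc$. Thus the three lines are either all equal or all distinct. In the second case we call the triangle *proper*.

For every triple $(a',b',e')$ in $\Theta$ near a proper triangle, the three lines lie in a plane. Indeed, by (C), the normals of $(a',b')$ and $(a',e')$ have common zeros $x_i'$ near the points $x_i$. By Lemma 1, all three parameters agree at these zeros. The three lines are therefore orthogonal to $d-2$ independent vectors.

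*Step 2: two base points.* Given $a\in S$ and finitely many lines $\mathbb Rc_j\subset W$, choose $z\notin\bigcup_jH_{c_j}$. Then $\alpha(z)\notin V$. By (D), arbitrarily near $a$ there is $b\in S\setminus\{a\}$ that also agrees with $a$ at $z$. The line $\ell(a,b)$ is orthogonal to $\alpha(z)$, so it differs from all the given lines.

In this way choose $p$ near $p_0$ with $\ell(p,p_0)\ne\ell(p_0,p_1)$. Then choose $q$ near $p$ with $\ell(p,q)$ different from $\ell(p,p_0)$ and $\ell(p,p_1)$. If $q$ is close enough to $p$, continuity gives $\ell(q,p_0)\ne\ell(p_0,p_1)$. All four triangles in $\{p,q,p_0,p_1\}$ are now proper.

*Step 3: coordinates.* Fix a nonzero $Q\in\ell(p,q)$. For $\theta$ near $p_j$, define $h_j(\theta)$ as the unique point of
$$\ell(p,\theta)\cap\big(Q+\ell(q,\theta)\big).$$
By Step 1 this point exists, depends continuously on $\theta$, and lies outside $\mathbb RQ$. It therefore determines both $\ell(p,\theta)$ and $\ell(q,\theta)$.

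Suppose that $h_j(\theta)=h_j(\tilde\theta)$. By Lemma 1, the parameters $\theta$ and $\tilde\theta$ agree on sets spanning $\ell(p,\theta)^\perp$ and $\ell(q,\theta)^\perp$. Together these span $\mathbb R^d$, so $\theta=\tilde\theta$. Hence $h_j$ is an open embedding.

Put $A_0=h_0(\theta)$ and $A_1=h_1(\theta')$. These vectors are independent, because $\ell(p,\theta)\ne\ell(p,\theta')$. Step 1, applied to $(p,\theta,\theta')$ and $(q,\theta,\theta')$, gives
$$\ell(\theta,\theta')\subset\operatorname{span}(A_0,A_1)\cap\operatorname{span}(A_0-Q,A_1-Q).$$
If $A_0,A_1,Q$ are independent, the right side is $\mathbb R(A_0-A_1)$. Such pairs $(\theta,\theta')$ are dense, since $d\ge3$ and $h_1$ is open. By continuity, $\ell(\theta,\theta')=\mathbb R(A_0-A_1)$ for all pairs near $(p_0,p_1)$. Lemma 1 now gives (7).

*Step 4: property (6) near $x_1$.* For $(x,\theta)$ near $(x_1,p_0)$, fact (D) gives $\theta'$ near $p_1$ with $f(x,\theta')=f(x,\theta)$. Apply (7) to $(\theta,\theta')$ and to $(\tilde\theta,\theta')$, with $\tilde\theta$ near $p_0$. It follows that $h_0$ satisfies (6) for $x$ in a neighborhood $U$ of $x_1$ and for parameters in a neighborhood $N$ of $p_0$. Shrink $N$ so that $h_0(N)$ is a ball, and identify $N$ with this ball.

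*Step 5: property (6) everywhere.* Fix $x\in X$. Choose a frame $(z_i)$ in $U$ such that $x,z_1,\dots,z_{d-2}$ are independent. Let $c\ne0$ be orthogonal to their span.

Suppose that $\eta\ne\eta'$ in $N$ agree at these $d-1$ points. By Step 4, $\eta-\eta'$ is orthogonal to every $\alpha(z_i)$, and $\eta,\eta'$ agree on $H_{\eta-\eta'}\cap U$. By (C), this set spans $(\eta-\eta')^\perp$. Property P3 then forces $\alpha(x)\perp\eta-\eta'$. Hence $\eta-\eta'\in\mathbb Rc$.

By P3 and invariance of domain, the parameters that agree with $\eta$ at these points form, near $\eta$, an arc with $\eta$ in its interior. This arc lies on $\eta+\mathbb Rc$, so it contains a segment about $\eta$. Since $\eta$ is arbitrary, $f(x,\cdot)$ is constant on every segment in $N$ parallel to $c$.

The vectors $c$ obtained in this way span $\alpha(x)^\perp$. Indeed, given $v\notin\mathbb R\alpha(x)$, we can choose the frame so that $v,\alpha(x),\alpha(z_1),\dots,\alpha(z_{d-2})$ form a basis, and then $c^Tv\ne0$.

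Consequently $f(x,\eta)=\sigma_x(\alpha(x)^T\eta)$. The function $\sigma_x$ is continuous, and it is open by (D). It is therefore strictly monotone, and $h_0$ is a chart. The same argument applies to $h_1$. ∎

**Lemma 3.** *Near any common point of their domains, two charts satisfy $h'=\lambda h+b$ with a scalar $\lambda\ne0$ and a vector $b$.*

*Proof.* By (A) and (C), there is an open convex cone $C$, not containing $0$, such that $H_c$ has rank $d-1$ for all $c\in C$. Put $J=h'\circ h^{-1}$. By (6), $H_{\eta-\eta'}=H_{J(\eta)-J(\eta')}$. Hence $J(\eta)-J(\eta')$ is parallel to $\eta-\eta'$ whenever $\eta-\eta'\in C$.

Use coordinates with respect to a basis chosen from $C$, and work in a small coordinate box. Increments along the basis vectors show that $J(\eta)=(J_1(\eta_1),\dots,J_d(\eta_d))$. Increments with all coordinates positive show that the quotients
$$\frac{J_i(\eta_i)-J_i(\eta_i')}{\eta_i-\eta_i'},\qquad i=1,\dots,d,$$
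are equal. They depend on disjoint sets of variables, so they equal a constant $\lambda$. Injectivity gives $\lambda\ne0$. ∎

### 6.3 Compatibility of distant charts

**Lemma 4.** *Let $p\ne q$, let $Z_{pq}$ have rank at least two, and let $x_1\in X^*\cap Z_{pq}$. Arbitrarily near $p$ there is a parameter that agrees with $q$ on a frame beginning with $x_1$.*

*Proof.* For $d=3$ there is nothing to prove. Otherwise, suppose that $Z_{pq}$ contains independent points $x_1,\dots,x_k$ with $2\le k\le d-2$. By density and (D), we can move $x_2,\dots,x_k$ and $p$ slightly so that the tuple is regular and still lies in $Z_{pq}$. If $k=d-2$, we are done. If not, we increase $k$ as follows.

Since $Z_{pq}$ is nowhere dense, points where $\Delta_{pq}$ has one fixed sign accumulate at $x_k$. Say that this sign is positive. By (D), there are $p_j\to p$ such that $\Delta_j=\Delta_{p_jq}$ vanishes at $x_1,\dots,x_{k-1}$ and is negative at $x_k$. Then $\Delta_j$ has zeros $z_j\to x_k$.

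Let $V_j$ be the span of $x_1,\dots,x_{k-1},z_j$. These subspaces converge to the span of the regular tuple. Hence there is a ball $U$ about $x_k$ such that, for large $j$, the set $\alpha^{-1}(V_j)\cap U$ lies in a submanifold of codimension two.

For large $j$, the function $\Delta_j$ takes both signs in $U$. By (B), it has a zero outside $\alpha^{-1}(V_j)$. This gives $k+1$ independent points of $Z_{p_jq}$, beginning with $x_1$. ∎

**Lemma 5.** *Let $x_*\in X^*$, and let $h,h'$ be charts with domains $N,N'$ and profiles $\sigma,\sigma'$. On the interval $f(x_*,N)\cap f(x_*,N')$, the function $\sigma_{x_*}^{-1}$ is an affine function of $(\sigma'_{x_*})^{-1}$.*

*Proof.* It suffices to argue near a common value $f(x_*,p_0)=f(x_*,p_1)$, where $p_0\in N$ and $p_1\in N'$. If $p_0=p_1$, use Lemma 3. Otherwise shrink the charts so that their domains are disjoint.

For small $|s|$ put $p(s)=h^{-1}(h(p_0)+s\alpha(x_*))$. For $x$ in a small ball $U\subset X^*$ about $x_*$, the function $s\mapsto f(x,p(s))$ is strictly monotone. After shrinking $U$ and $N'$, the equation $f(x,p(s))=f(x,\theta')$ has a unique solution $s(x,\theta')$, which is continuous on $U\times N'$.

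Let $O\subset U\times N'$ be the open set of points near which
$$\sigma_x^{-1}(f(x,\theta'))=\alpha(x)^T(\lambda h'(\theta')+b) \tag{8}$$
holds for some constants $\lambda,b$. These constants are uniquely determined, so they are locally constant on $O$. The left side equals $\alpha(x)^Th(p(s(x,\theta')))$ and is continuous on $U\times N'$.

Fix $\theta'$. For $x\in U$, put $\theta=p(s(x,\theta'))$. There are two cases.

Suppose first that $Z_{\theta\theta'}$ has rank at least two. Lemma 4 gives $\tilde\theta\in N$ that agrees with $\theta'$ on a frame beginning with $x$. Apply Lemma 2 to this pair. By Lemma 3, locally $h=\lambda_0h_0+b_0$ and $h_1=\lambda_1h'+b_1$. By (D) and (7), near $(x,\theta')$ the left side of (8) equals $\alpha^T(\lambda_0h_1+b_0)$. Hence $(x,\theta')\in O$.

Suppose next that $Z_{\theta\theta'}$ has rank one. The level set of $s(\cdot,\theta')$ through $x$ is $Z_{\theta\theta'}\cap U$, and it lies in $\alpha^{-1}(\mathbb R\alpha(x))$. Since $\dim T\ge3$ on $X^*$, it is locally contained in submanifolds of codimension two. By (B), it does not disconnect $U$. The level is therefore the maximum or the minimum of $s(\cdot,\theta')$ on $U$.

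Thus the second case occurs on at most two level sets. By (B), the slice of $O$ at $\theta'$ is connected and dense in $U$. The pair $(\lambda,b)$ is constant on each slice. It is locally constant in $\theta'$ because $O$ is open, and so it is constant on $O$. By continuity, (8) holds on all of $U\times N'$. Setting $x=x_*$ proves the lemma. ∎

### 6.4 Proofs of the main results

*Proof of Theorem 1.*

**P3 implies P4.** Fix $x\in X^*$. The inverse profiles of the charts are defined on open intervals that cover the interval $f(x,\Theta)$. By Lemma 5, they differ by affine maps on overlaps. Continuing one of them along $f(x,\Theta)$ gives a continuous, strictly monotone function $\phi_x$ such that $\phi_x\circ\sigma_x$ is affine in every chart.

Choose independent $x_1,\dots,x_d\in X^*$, and put $\Phi(\theta)=\big(\phi_{x_i}(f(x_i,\theta))\big)_{i=1}^d$. By P3, $\Phi$ is injective. In every chart $\tilde h$ it has the form $A\tilde h+b$ with $A$ invertible. By Lemma 3 and the connectedness of $\Theta$, all these matrices are scalar multiples of one matrix $A_*$. Define $h=A_*^{-1}\Phi$. This is an open embedding of $\Theta$, and it is a chart near every point.

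For $x\in X^*$, locally in $\theta$,
$$\phi_x(f(x,\theta))=\mu\,\alpha(x)^Th(\theta)+\mu',\qquad\mu\ne0 .$$
The constants are uniquely determined, so they are the same throughout $\Theta$. Thus (3) holds on $X^*$ up to a factor $\omega(x)=\pm1$.

Now take any $x\in X$. Approximate it by points of $X^*$ with a common factor $\omega$. Passing to the limit gives
$$\omega\,\alpha(x)^T(h(\theta)-h(\theta'))>0\ \Longrightarrow\ f(x,\theta)\ge f(x,\theta').$$
The inequality on the right is strict, because $f(x,\cdot)$ is open by (D). If the expression on the left vanishes, perturbing $\theta$ in both directions gives $f(x,\theta)=f(x,\theta')$.

So (3) holds on all of $X$ up to a factor $\omega(x)$. This factor is locally constant, hence constant. Replacing $h$ by $\omega h$ proves P4. Uniqueness follows from Lemma 3, the connectedness of $\Theta$, and (3).

**P4 implies P1 and P2.** Fix $\theta$ and a PE signal with values in a compact set $K$. Put $a=\max_K\|\alpha\|$ and $\kappa=\sqrt{\delta/(2L)}$. By (2), for every unit vector $v$, each window of length $L$ contains a set of measure at least $\delta/(2a^2)$ on which $|\alpha^Tv|\ge\kappa$.

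Given $\eta>0$, choose $s>0$ so small that $sa^2\le\kappa\eta$ and $\theta^\pm(x)=h^{-1}(h(\theta)\pm s\alpha(x))$ is defined on $K$. Suppose that $\|h(\vartheta)-h(\theta)\|\ge\eta$, and take $v$ along $h(\vartheta)-h(\theta)$. On the set of times just described, (3) gives
$$|f(x,\vartheta)-f(x,\theta)|\ge\min_{z\in K,\,\pm}|f(z,\theta^\pm(z))-f(z,\theta)|>0 .$$
Hence there is $c(\eta)>0$ such that, for all such $\vartheta$ and all $t$,
$$\int_t^{t+L}|f(x,\vartheta)-f(x,\theta)|\,d\tau\ge c(\eta). \tag{9}$$
This proves P1.

For P2, at time $kL$ choose $\hat\theta$ to minimize $\int_{(k-1)L}^{kL}|\dot\psi-u-f(x,\hat\theta)|\,d\tau$ to within $1/k$. Hold this value until the next update. Then
$$\int_{(k-1)L}^{kL}|f(x,\hat\theta)-f(x,\theta)|\,d\tau\le2\int_{(k-1)L}^{kL}|\nu|\,d\tau+\frac1k\longrightarrow0 .$$
By (9), $h(\hat\theta)\to h(\theta)$, and so $\hat\theta\to\theta$.

**Each of P1 and P2 implies P3.** Suppose that $\theta\ne\theta'$ agree at $d$ independent points. The signal that cycles through these points with equal dwell times is PE and violates P1.

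For P2, use unit dwell times. Join consecutive points by fixed smooth paths in $X$ that are stationary near their ends, and let the $k$th transfer last $2^{-k}$. The resulting signal is $C^\infty$ and is PE with $L=d+2$.

The function $\nu=f(x,\theta)-f(x,\theta')$ is bounded and vanishes outside the transfers, so it belongs to $L_2$. Equation (1) with parameter $\theta'$ and this disturbance is identical to (1) with parameter $\theta$ and no disturbance. No estimator converges to the correct value in both cases. ∎

*Proof of Corollary 1.* By Theorem 1, P3 fails. Use the switching signal constructed above. Taking $L$ to be its period gives the level $\lambda_{\min}\big(d^{-1}\sum_i\alpha(x_i)\alpha(x_i)^T\big)$, whatever the dwell time. Both parameters produce the same $\hat\theta(t)$, and the triangle inequality gives the bound. ∎

*Proof of Proposition 1.* We have
$$f_\varepsilon(x_i,\theta)=s_i/a_i\quad(i\ge1),\qquad f_\varepsilon(x_0,\theta)=\sum_{i=1}^ds_i+\varepsilon r(x_0)g(\theta).$$
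Suppose that (3) holds with a regressor $\tilde\alpha$ on a small cube about $s=0$. Then there are injective functions $\phi_0,\dots,\phi_d$ such that
$$\tilde\alpha(x_i)^Th=\phi_i(s_i)\quad(i\ge1),\qquad \tilde\alpha(x_0)^Th=\phi_0(f_\varepsilon(x_0,\cdot)).$$
The $s_i$ vary independently, so $\tilde\alpha(x_1),\dots,\tilde\alpha(x_d)$ form a basis. Therefore $\phi_0(f_\varepsilon(x_0,\theta))=\sum_{i\ge1}\mu_i\phi_i(s_i)$ for some constants $\mu_i$.

Set $s_i=0$ for $i\ge3$. The function $f_\varepsilon(x_0,\cdot)$ has equal values at $(s_1,s_2)=(s,0)$ and $(0,s)$. Hence $\mu_1\phi_1-\mu_2\phi_2$ is constant, and the sum above is symmetric in $s_1,s_2$. Since $\phi_0$ is injective, $g$ is symmetric too. This is false, because its leading Taylor term is $s_1s_2^2/2$. ∎

*Proof of Theorem 2.* If $\theta\ne\theta'$ give the same values along a PE signal in $K$, then
$$\delta\|\theta-\theta'\|^2\le\int_0^L|\alpha^T(\theta-\theta')|^2dt\le L\big(\varepsilon G\max_K|r|\big)^2\|\theta-\theta'\|^2 .$$
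This is the upper bound.

For the lower bound, consider $\beta=(\alpha,r)$. It satisfies the conditions on the regressor in Assumption 1, in dimension $d+1$, and $\rho(\beta)\ge2$. Choose a frame for $\beta$ in the interior of $K$. Its orthogonal plane contains a unit vector of the form $(c,0)$. By (C), $c$ has regular zeros $z_1,\dots,z_d$ in the interior of $K$ such that the $\beta(z_i)$ are independent.

By (A), this property survives small changes of $c$. The directions along which $g$ is invariant form a proper subspace. We may therefore assume that
$$\kappa=\frac{g(\theta+\tau c)-g(\theta)}{\tau}\ne0$$
for some $\theta$ and some $\tau\ne0$. Then
$$f_\varepsilon(x,\theta+\tau c)-f_\varepsilon(x,\theta)=\tau\,\beta(x)^T(c,\varepsilon\kappa).$$
For small $\varepsilon$ this function has zeros $z_i(\varepsilon)\to z_i$.

The $d\times(d+1)$ matrix with rows $\beta(z_i(\varepsilon))^T$ has kernel $\mathbb R(c,\varepsilon\kappa)$. Its $d$ singular values are at least some $b>0$ independent of $\varepsilon$. For every unit vector $v\in\mathbb R^d$,
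$$\sum_i|\alpha(z_i(\varepsilon))^Tv|^2\ge b^2\operatorname{dist}\big((v,0),\mathbb R(c,\varepsilon\kappa)\big)^2\ge\frac{b^2\varepsilon^2\kappa^2}{1+\varepsilon^2\kappa^2}.$$
The signal that cycles through these points with unit dwell times has level at least $b^2\kappa^2\varepsilon^2/(2d)$ for small $\varepsilon$. It does not distinguish $\theta$ from $\theta+\tau c$. ∎

*Proof of Theorem 3.* We use the classical fact that a least-squares fit is an average of interpolants; see [2].

Fix $t$, and let $d\mu=e^{-(t-\tau)}d\tau$ on $[0,t]$. Then $M=\int\alpha\alpha^Td\mu$ and $m=\int\alpha r\,d\mu$. For times $\tau_1,\dots,\tau_d$, let $A$ be the matrix with rows $\alpha(x(\tau_i))^T$. Let $v$ be the corresponding interpolant in Assumption 2, with $v=0$ if $A$ is singular. Cramer's rule and the integral Cauchy–Binet formula give
$$\det M=\frac1{d!}\int(\det A)^2\,d\mu^{\otimes d},\qquad \operatorname{adj}(M)\,m=\frac1{d!}\int(\det A)^2\,v\,d\mu^{\otimes d}.$$
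Hence $\|\operatorname{adj}(M)m\|\le B\det M$.

By (1) and (5), $Y=M\theta+\varepsilon mg(\theta)$. The error $e=\hat\theta-\theta$ therefore satisfies
$$\dot e=-\gamma(\det M)e-\gamma\varepsilon\operatorname{adj}(M)m\,\big(g(\hat\theta)-g(\theta)\big).$$
Since $\varepsilon BG\le1/2$, we obtain $\frac d{dt}\|e\|^2\le-\gamma(\det M)\|e\|^2$. This proves P5.

Under (2), $M(t)\ge\delta e^{-L}I$ for $t\ge L$, which gives the estimate in P6. On $K$ we also have $\dot\psi=-\psi+O(\|e\|)$, so $\psi\to0$ exponentially.

Finally, let $\rho(\alpha)=1$. Shrink the given open set so that the first component $\alpha_1$ does not vanish and the differential of $\alpha/\alpha_1$ has rank one. By the analytic rank theorem, locally $\alpha(x)=\alpha_1(x)\,a(\xi(x))$, where $\xi$ is a scalar submersion and $a$ is an analytic curve.

The components of $a$ are linearly independent, so their Wronskian is nonzero at some value $\xi_0$. Choose a power $\xi^k$ outside their span, and put $r=\alpha_1\xi^k$. Let $K$ be a small closed ball about a point where $\xi=\xi_0$.

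Independent points of $K$ have distinct values $\xi_1,\dots,\xi_d$. Writing $b(\xi)=\xi^k$, the equations in Assumption 2 are equivalent to the divided-difference equations
$$a[\xi_1,\dots,\xi_j]^Tv=b[\xi_1,\dots,\xi_j],\qquad j=1,\dots,d .$$
For small $K$, their matrix is uniformly close to the invertible matrix with rows $a^{(j-1)}(\xi_0)^T/(j-1)!$, and their right sides are bounded. Hence Assumption 2 holds.

Choose generic $x_0,\dots,x_d\in K$. The normalization of $r$ used in (4) shifts all interpolants by one fixed vector, so it preserves Assumption 2. ∎
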